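# Beyond Root-N: Minimax Rates for Fair Projection in Multi-Class Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic classifier can be made group-fair by projecting it, in an $f$-divergence, onto a set defined by $K$ linear constraints. We determine how accurately this projection can be learned from $N$ samples. For KL-divergence, Alghamdi et al. bounded the excess dual objective by $O(1/(\delta\sqrt N))$ with probability $1-\delta$. We prove that their estimator attains $O(\log(2/\delta)/N)$ on every fixed instance and for every admissible $f$, but not uniformly over instances. We then center the empirical constraints at the uniform classifier. For standard fairness criteria with known group and label frequencies, this gives the distribution-free rate $\sqrt{\log(1+K^2/N)/N}+\log(2/\delta)/N$ after $O(\log N)$ parallel iterations. This rate is at most $(K+\log(2/\delta))/N$, and we show that it is minimax optimal. The optimal dependence on the fairness tolerance $\alpha$ is quadratic in $1/\alpha$ for cross-entropy and exponential in $1/\alpha$ for KL-divergence.

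## 1 Introduction

Classifiers that assign grades, diagnoses or risk categories are often required to treat population groups alike. Retraining a deployed model is costly, so it is attractive to meet this requirement by adjusting the model's scores. *Information projection* does so by selecting the fair classifier closest to the given one [2, 3]. The selected classifier is a multiplicative tilt of the original, with parameters that solve a convex dual problem.

The dual problem involves the unknown input distribution, so it must be solved from data. Alghamdi, Hsu, Jeong, Wang, Michalak, Asoodeh and Calmon [1] introduced `FairProjection` for this task. Their population guarantee [1, Theorem 4] says that, for KL-divergence, the learned parameters come within $O(N^{-1/2})$ of the optimal dual value. The constant in their proof is proportional to $1/\delta$, where $\delta$ is the failure probability, and can grow linearly with the number $K$ of constraints.

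The obstacle to a faster rate is that the dual is not strongly convex. Tilting all classes by the same amount leaves the classifier unchanged and moves the objective linearly. Such directions carry sampling noise but have no curvature. For fairness constraints this noise can be removed, because the amount by which random guessing satisfies each constraint is known in advance.

Our contributions are as follows. (i) Under the hypotheses of [1], and for the same estimator, we improve $1/(\delta\sqrt N)$ to $\log(2/\delta)/N$ for every admissible $f$. (ii) We give a centered estimator with the distribution-free rate $\psi_N(K)+\log(2/\delta)/N$, where
$$\psi_N(K):=\sqrt{\frac{\log(1+K^2/N)}{N}}\le\frac KN,$$
and an algorithm that reaches it in $O(\log N)$ iterations. (iii) We prove matching lower bounds, which also quantify the cost of knowing the slack of random guessing only approximately. (iv) We show that cross-entropy (CE) and KL-divergence have exponentially different worst-case sample complexities when the tolerance is small.

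| Result | Divergence | Constraints | Distribution-free | Excess dual objective | Shown minimax |
|---|---|---|---|---|---|
| [1, Theorem 4] | KL | any | ✓ | $1/(\delta\sqrt N)$ | – |
| Theorem 1 | any $f$ | any | ✗ | $\log(2/\delta)/N$ | – |
| Theorems 2, 4 | any $f$ | known slack (fairness) | ✓ | $\psi_N(K)+\log(2/\delta)/N$ | ✓ |
| Theorems 2, 4 | any $f$ | unknown slack | ✓ | $\sqrt{\log(K/\delta)/N}$ | ✓ |

**Table 1.** Guarantees for the projection problem. The constants in the last two rows do not depend on $K$.

**Related work.** The closest work is [1]. Wei et al. [4] analyze the binary CE case through an $\ell_1$-penalized dual, and use constant classifiers to bound its solutions.

Finite-sample results for multi-class post-processing [5, 6], including recent entropy-regularized methods [7, 8], control the risk and the constraint violation at rates no faster than $N^{-1/2}$. Minimax results for the fair Bayes classifier [9, 10] concern misclassification risk under margin conditions. In [10], lack of access to the group attribute is also shown to have a statistical cost.

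Rates of order $1/N$ are known for entropic optimal transport [11, 12, 13], whose dual is strongly concave on bounded sets, modulo constants. Our constraints can be arbitrarily close to linearly dependent, so no such uniform curvature is available. We know of no earlier distribution-free fast rate, or matching lower bound, for the projection problem.

Several of our tools are borrowed. Centering is an instance of the classical control-variate method. The function $\psi_N$ is Tsybakov's rate of convex aggregation [14], and our lower bound uses the sparse packings customary there. After centering, our upper bound follows Lecué's combination of localization and Maurey sampling [15]. Theorem 1 combines an error bound in the style of Luo and Tseng [16] with a perturbation argument in the style of Shapiro [17]. The algorithm uses a fixed quadratic majorant, as in Böhning [18].

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta_C$ for the probability simplex, $e_c$ for the standard basis vectors, and $\Pi=I_C-\mathbf 1\mathbf 1^T/C$. Vector inequalities are entrywise. For positive semidefinite $\Sigma$, we set $\|z\|_\Sigma^2=z^T\Sigma z$. The symbols $P$ and $P_N$ denote averaging over $X\sim P_X$ and over an i.i.d. sample $X_1,\dots,X_N$.

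## 2 Problem formulation and preliminaries

**The projection.** A classifier is a measurable map $h:\mathcal X\to\Delta_C$, with $C\ge2$. We are given a base classifier $p$ and a constraint map $G:\mathcal X\to\mathbb R^{K\times C}$. With $D_f(q\|p)=\sum_cp_cf(q_c/p_c)$, the projection $h^\star$ solves
$$\text{minimize } P\,D_f(h\|p)\quad\text{subject to}\quad P[Gh]\le\mathbf 0.\tag{1}$$

**Assumption 1.** There are $\beta,g,s>0$ such that:

1. $f\in\mathcal C^2(0,\infty)$, $f(1)=0$, $f''>0$ and $f'(0^+)=-\infty$;
2. $|G_{k,c}(x)|\le g$ and $p_c(x)\ge\beta$ for all $k,c,x$;
3. some reference classifier $u$ with entries at least $\beta$ has *slack* $m:=-P[Gu]\ge s\mathbf 1$.

These conditions follow from [1, Assumption 1]. They cover KL-divergence ($f(t)=t\log t$) and CE ($f(t)=-\log t$).

**Group-fairness constraints.** Let $Y$ be the label and $S\in[A]$ the group. Statistical parity, equalized odds and overall accuracy equality each require $|R_a/R-1|\le\alpha$, where $R$ is a prediction rate and $R_a$ is the same rate within group $a$. In [1, Appendix A.7], the entries of $P[Gh]$ are $\pm(R_a-R)-\alpha R$, multiplied by $P_Y(c)$ in the case of equalized odds. For example, statistical parity has the $K=2AC$ rows
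$$\Big(\pm\Big(\frac{P_{S|X=x}(a)}{P_S(a)}-1\Big)-\alpha\Big)e_c.\tag{2}$$

For the uniform classifier $u\equiv\mathbf 1/C$, every rate equals $1/C$. Hence $m_k=\alpha/C$ for statistical parity and overall accuracy equality, and $m_k=\alpha P_Y(c)/C$ for equalized odds. As in [1], we regard $G$ as given. The slack is then *known* for the first two criteria, and for equalized odds it is known once $P_Y$ is.

**The dual problem.** Set
$$\Phi_x(v)=\max_{q\in\Delta_C}\ v^Tq-D_f(q\|p(x)),\qquad v_\lambda(x)=-G(x)^T\lambda,\qquad D(\lambda)=P\,\Phi_X(v_\lambda(X)).$$
By [1, Lemmas 2 and 3], $\nabla\Phi_x(v)$ is the unique positive $q\in\Delta_C$ satisfying
$$f'(q_c/p_c(x))=v_c+\gamma\quad(c\in[C])\tag{3}$$
for some $\gamma\in\mathbb R$. We call $q$ the *tilt* of $p(x)$ by $v$, and write $h_\lambda(x)$ for the tilt by $v_\lambda(x)$. Thus $\nabla D(\lambda)=-P[Gh_\lambda]$.

Define
$$F=\max\{1,f(\beta),f(1/\beta)\},\quad\Lambda=2F/s,\quad B=2g\Lambda,\quad\mathcal T=\{\lambda\ge\mathbf 0:\|\lambda\|_1\le\Lambda\}.$$
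Taking $q=u(x)$ in the definition of $\Phi_x$ gives
$$D(\lambda)\ge s\|\lambda\|_1-F\quad(\lambda\ge\mathbf 0),\qquad D(\mathbf 0)=0.\tag{4}$$
So $D$ attains its minimum $D^\star$ over $\mathbb R_+^K$, and all minimizers lie in $\mathcal T$. A vector $\lambda^\star\ge\mathbf 0$ is a minimizer exactly when
$$\nabla D(\lambda^\star)\ge\mathbf 0,\qquad\lambda^{\star T}\nabla D(\lambda^\star)=0.\tag{5}$$
These are the feasibility and complementary slackness conditions for (1). Therefore $h^\star=h_{\lambda^\star}$ almost surely, and (1) has value $-D^\star$. We fix one minimizer $\lambda^\star$.

**Goal.** We seek to control
$$\mathcal E(\lambda)=D(\lambda)-D^\star\qquad\text{and}\qquad\mathcal L(h)=P\|h-h^\star\|_2^2.$$
The first loss is the one in [1, Theorem 4]. Since $D$ is $g$-Lipschitz in $\ell_1$, we have $\mathcal E\le B$ on $\mathcal T$.

Let $\underline t=(f')^{-1}(f'(1)-B)$. Choose $\mu>0$ and $L\ge1$ such that
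$$\mu\le\pi/f''(t)\le L\qquad\text{whenever }\beta\le\pi\le1,\ \ \underline t\le t\le1/\pi.$$
Such constants exist by compactness. For KL we take $(\mu,L)=(\beta e^{-B},1)$, and for CE we take $(\mu,L)=(\beta(1+B)^{-2},1/\beta)$. Finally, put
$$\Sigma=P[G\Pi G^T],\qquad d=\operatorname{rank}\Sigma\le K,\qquad\kappa=1/\mu+B.$$

**Lemma 1.** *Under Assumption 1, every $\lambda\in\mathcal T$ satisfies*
$$\frac\mu2\|\lambda-\lambda^\star\|_\Sigma^2\le\mathcal E(\lambda)-\lambda^T\nabla D(\lambda^\star)\le\frac L2\|\lambda-\lambda^\star\|_\Sigma^2.\tag{6}$$
*Moreover, $\mathcal L(h_\lambda)\le2L\,\mathcal E(\lambda)$ for every $\lambda\ge\mathbf 0$.*

*Proof.* See Appendix A.1. ∎

Bounds on $\mathcal E$ therefore transfer to the classifier. They also bound each constraint violation by $g\sqrt{2LC\,\mathcal E(\lambda)}$.

## 3 A centered finite-sample approximation

`FairProjection` computes a minimizer $\lambda_{\zeta,N}$ over $\mathbb R^K_+$ of
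$$D_{\zeta,N}(\lambda)=P_N\Phi_X(v_\lambda(X))+\frac\zeta2\big(P_N\|G^T\lambda\|_2^2+\|\lambda\|_2^2\big),$$
with $\zeta=\Theta(N^{-1/2})$. We first sharpen its guarantee.

**Theorem 1.** *Fix an instance satisfying Assumption 1. There is a constant $c$, depending only on the instance, such that for all $\zeta\ge0$, $\delta\in(0,1)$ and $N\ge c\log(2/\delta)$, with probability at least $1-\delta$,*
$$\mathcal E(\lambda_{\zeta,N})\le c\Big(\zeta^2+\frac{\log(2/\delta)}N\Big).$$

*Proof.* See Appendix A.2. ∎

With $\zeta=\Theta(N^{-1/2})$, the bound is $O(\log(2/\delta)/N)$. It also holds for every `FairProjection` iterate within distance $1/N$ of $\lambda_{\zeta,N}$. Neither uniqueness of $\lambda^\star$ nor strict complementarity is needed. However, the constant cannot be made uniform, even for statistical parity.

**Proposition 1.** *Fix $f$ and $\alpha\in(0,1/4]$. There is $c>0$ such that, for each $\zeta\in(0,1]$, some statistical-parity instance with $C=2$, $A=4$, $\beta=1/4$ and $g=2$ has $\mathcal E(\lambda_{\zeta,N})\ge c\zeta$ for every sample.*

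*Proof.* See Appendix A.6. ∎

We therefore change the estimator. The constraint in (1) can be written as $P[G(h-u)]\le m$. Given an approximation $\widehat m\ge\mathbf 0$ of $m$, we replace it by
$$P_N[G(h-u)]\le\widehat m.$$
For the fairness criteria above we take $\widehat m=m$. Then $u$ is strictly feasible for every sample, and no regularization is needed. The corresponding dual objective, which we minimize over $\mathcal T$, is
$$\widehat D(\lambda)=P_N\ell_\lambda+\widehat m^T\lambda,\qquad\ell_\lambda(x)=\Phi_x(v_\lambda(x))-u(x)^Tv_\lambda(x).\tag{7}$$
The loss $\ell_\lambda$ depends on $v_\lambda$ only through $\Pi v_\lambda$. Its fluctuations are thus confined to the directions in which (6) provides curvature.

## 4 Centered projection and theoretical guarantees

Algorithm 1 minimizes (7). Each iteration computes $N$ tilts in parallel and solves one convex quadratic program in $K$ variables. A tilt is a softmax for KL, and a scalar root-finding problem in general.

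> **Algorithm 1: Centered projection.**
>
> **Input:** $f$; $\{p(X_i),u(X_i),G(X_i)\}_{i\in[N]}$; $\widehat m$; $\Lambda$; $L$; number of iterations $T$.
>
> Set $\widehat\Sigma\leftarrow P_N[G\Pi G^T]$ and $\lambda^{(0)}\leftarrow\mathbf 0$. For $t=0,\dots,T-1$:
>
> 1. $\nabla_t\leftarrow\widehat m-P_N[G(h_{\lambda^{(t)}}-u)]$.
> 2. $\lambda^{(t+1)}\leftarrow$ a minimizer over $\mathcal T$ of $\nabla_t^T\lambda+\frac L2\|\lambda-\lambda^{(t)}\|_{\widehat\Sigma}^2$.
>
> **Output:** $h_{\lambda^{(T)}}$.

**Sample complexity.** Our main theorem bounds the error of every approximate minimizer.

**Theorem 2.** *Suppose Assumption 1 holds. Fix $\delta\in(0,1)$ and $\eta,\varepsilon\ge0$. Let $\iota=\log(2/\delta)$ and*
$$\rho_1=\kappa\,\frac{d+\iota}N,\qquad\rho_2=(\kappa+LCB^2)\,\psi_N(K)+\frac{\kappa\iota}N,\qquad\rho_3=B\sqrt{\frac{C(\log K+\iota)}N}.$$
*With probability at least $1-\delta$, for all $\widehat m$ with $\|\widehat m-m\|_\infty\le\eta$ and all $\widehat\lambda\in\mathcal T$ with $\widehat D(\widehat\lambda)\le\min_{\mathcal T}\widehat D+\varepsilon$,*
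$$\mathcal E(\widehat\lambda)\le c_0\min\{\rho_1,\rho_2,\rho_3\}+4\Lambda\eta+2\varepsilon,$$
*where $c_0$ is an absolute constant.*

*Proof.* See Appendix A.3. ∎

The constants $\kappa,L,B,\Lambda$ depend only on $f,\beta,g,s$. In particular, no eigenvalue of $\Sigma$ appears. When the slack is known, $\eta=0$ and the error is $O((K+\iota)/N)$ uniformly over distributions.

**Convergence guarantees.** The contraction factor of the algorithm does not depend on $N$, $K$ or the sample.

**Theorem 3.** *Under Assumption 1, for every sample and every $\widehat m\ge\mathbf 0$,*
$$\widehat D(\lambda^{(t)})-\min_{\mathcal T}\widehat D\le F(1-\mu/L)^t.$$
*Hence Theorem 2 applies with $\varepsilon=F/N$ after $\lceil(L/\mu)\log N\rceil$ iterations.*

*Proof.* See Appendix A.4. ∎

Since $F\le B$, this optimization error is absorbed into the first term of Theorem 2.

## 5 Minimax benchmarks

Fix $f$, $C$ and $\alpha$. Consider all instances with $K$ constraints that satisfy Assumption 1 with uniform $u$, $\beta=1/(4C)$, $g=3$ and $s=\alpha/C$. An estimator receives $p$, $G$, the sample, and a vector $\widehat m$ within $\ell_\infty$-distance $\eta$ of $m$. For the loss $\mathcal E$ it returns any $\lambda\ge\mathbf 0$. For the loss $\mathcal L$ it returns any classifier, which need not be a tilt.

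The *minimax error* is the infimum of all $\rho$ such that some estimator has loss at most $\rho$, with probability at least $1-\delta$, for every such instance and every such $\widehat m$.

**Theorem 4.** *For each $f$ as in Assumption 1 there is $\alpha_0>0$ such that the following hold for $0<\alpha\le\alpha_0$ and $0<\delta\le1/8$.*

*(i) For all $N\ge1$, $K\ge2$ and $\eta\in[0,\infty]$, the minimax error for either loss is of order*
$$\min\left\{1,\ \psi_N(K)+\frac{\log(1/\delta)}N+\min\Big\{\eta,\sqrt{\frac{\log(K/\delta)}N}\Big\}\right\},$$
*with constants depending only on $f,C,\alpha$. For $\eta=0$, the same holds within the statistical-parity instances with an even number $A\ge4$ of equiprobable groups, where $K=2AC$.*

*(ii) Within those statistical-parity instances, let $N\ge N_0(f,\alpha)\,(A^2+\log(1/\delta))$. The minimax error for $\mathcal E$ is of order*
$$\frac1{\alpha^2}\cdot\frac{A+\log(1/\delta)}N\quad\text{for CE},\qquad e^{\Theta(1/\alpha)}\cdot\frac{A+\log(1/\delta)}N\quad\text{for KL},$$
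*where all implied constants depend only on $C$.*

*Proof.* See Appendix A.5. ∎

Taking $\eta=\infty$ shows that no estimator beats $N^{-1/2}$ uniformly over general linear constraints. The faster uniform rate comes from the known slack of fairness constraints. Part (ii) shows that the growth of $\kappa$ as $\alpha\to0$ is unavoidable.

## 6 Final remarks and limitations

We have found the minimax rate of fair projection jointly in the sample size, the number of constraints, the confidence level and the accuracy of the slack. A centered estimator attains it in logarithmically many passes over the data.

Like [1], we take $G$ as given, so errors in a learned model of group membership are outside our analysis. We do not claim that the dependence on $C$, $\beta$ or $g$ is optimal. The dependence on $\alpha$ is determined only for large $N$, using instances in which the group is not a function of the input. The fast rate concerns $\mathcal E$ and $\mathcal L$; the resulting bound on constraint violation is still of order $N^{-1/2}$. We report no experiments.

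## Appendix A: Proofs of theoretical results

Besides the inequalities of Hoeffding and Bernstein, we use five published facts. All our function classes are continuous in $\lambda$, so suprema may be taken over countable dense sets. The variables $\epsilon_i$ and $\epsilon_{ij}$ are independent uniform signs.

**(F1) Concentration** [19, Theorem 2.1]. Suppose the functions $\varphi$ in a class take values in a common interval of length $R$ and have variance at most $V$. With probability at least $1-e^{-y}$,
$$\sup_\varphi(P-P_N)\varphi\le4\,\mathbb E\sup_\varphi\frac1N\sum_i\epsilon_i\varphi(X_i)+\sqrt{\frac{2Vy}N}+\frac{4Ry}{3N}.$$

**(F2) Contraction** [20]. If $|\varphi_i(\lambda)-\varphi_i(\lambda')|\le\|w_i(\lambda)-w_i(\lambda')\|_2$ for all $i,\lambda,\lambda'$, then
$$\mathbb E\sup_\lambda\sum_i\epsilon_i\varphi_i(\lambda)\le\sqrt2\,\mathbb E\sup_\lambda\sum_{i,j}\epsilon_{ij}w_{ij}(\lambda).$$

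**(F3) Error bound** [21]. For a consistent finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the norm of that point's constraint violations.

**(F4) Testing** [22, Chapter 2]. Let $\delta\le1/8$. Consider $n$ distributions whose targets are pairwise at least $2\Delta$ apart in a pseudometric, and whose pairwise KL-divergences are at most $k$. Suppose that either $n=2$ and $Nk\le\frac14\log(1/\delta)$, or $n\ge4$ and $Nk\le\frac14\log n$. Then every estimator has error at least $\Delta$, with probability greater than $\delta$, under one of these distributions. The two cases follow from the testing bounds $\frac14e^{-Nk}$ and $1-(Nk+\log2)/\log n$.

**(F5) Packing** [23, Lemma 4.10]. For $1\le n\le J/4$, there is a set $\Omega\subset\{0,1\}^J$ of vectors of weight $n$, with pairwise Hamming distances at least $n/2$, such that $\log|\Omega|\ge0.233\,n\log(J/n)$.

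### A.1 Proof of Lemma 1: curvature

Fix $x$. Implicit differentiation of (3) and of $\sum_cq_c=1$ gives
$$\nabla^2\Phi_x(v)=\operatorname{diag}(\omega)-\frac{\omega\omega^T}{\mathbf 1^T\omega},\qquad\omega_c=\frac{p_c}{f''(q_c/p_c)}.$$
Equivalently, $z^T\nabla^2\Phi_x(v)z=\min_{t\in\mathbb R}\sum_c\omega_c(z_c-t)^2$.

For $\lambda\in\mathcal T$, any two entries of $v_\lambda$ differ by at most $B$. Some ratio $q_c/p_c$ is at least one, so (3) shows that all ratios are at least $\underline t$. Thus $\mu\le\omega_c\le L$, and $\mu\Pi\preceq\nabla^2\Phi_x(v_\lambda)\preceq L\Pi$.

Write $\mathcal B_x(\lambda,\lambda')=\Phi_x(v_\lambda)-\Phi_x(v_{\lambda'})-h_{\lambda'}^T(v_\lambda-v_{\lambda'})$. Taylor's formula yields, for $\lambda,\lambda'\in\mathcal T$,
$$\frac\mu2\|\Pi(v_\lambda-v_{\lambda'})\|_2^2\le\mathcal B_x(\lambda,\lambda')\le\frac L2\|\Pi(v_\lambda-v_{\lambda'})\|_2^2.\tag{8}$$
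By (5), for every $\lambda\ge\mathbf 0$,
$$\mathcal E(\lambda)=\lambda^T\nabla D(\lambda^\star)+P\,\mathcal B_X(\lambda,\lambda^\star),\tag{9}$$
and both terms are nonnegative. This proves (6).

Next, let $\mathrm{br}_f(t',t)=f(t')-f(t)-f'(t)(t'-t)$. Substituting $\Phi_x(v_\lambda)=v_\lambda^Th_\lambda-D_f(h_\lambda\|p)$ and using (3), we get, for every $\lambda$,
$$\mathcal B_x(\lambda,\lambda^\star)=\sum_cp_c\,\mathrm{br}_f\big(h^\star_c/p_c,\ h_{\lambda,c}/p_c\big).\tag{10}$$
If $\lambda\in\mathcal T$, then $f''\ge p_c/L$ between the two ratios, so (10) is at least $\|h_\lambda-h^\star\|_2^2/(2L)$. If $\lambda\ge\mathbf 0$ lies outside $\mathcal T$, then (4) gives $\mathcal E(\lambda)\ge F\ge1$, while $\mathcal L\le2$ always. ∎

### A.2 Proof of Theorem 1: the rate on a fixed instance

In this proof, $c_1,c_2,c_3$ depend only on the instance, and $\iota=\log(2/\delta)$.

*Quadratic growth.* By (6), the set of minimizers of $D$ is the polytope
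$$\mathcal T^\star=\{\lambda\in\mathcal T:\ \Sigma^{1/2}(\lambda-\lambda^\star)=\mathbf 0,\ \lambda^T\nabla D(\lambda^\star)=0\}.$$
On $\mathcal T$ we have $0\le\lambda^T\nabla D(\lambda^\star)\le\mathcal E(\lambda)\le B$. Hence (F3) and (6) give
$$\operatorname{dist}(\lambda,\mathcal T^\star)^2\le c_1\Big(\|\lambda-\lambda^\star\|_\Sigma^2+\big(\lambda^T\nabla D(\lambda^\star)\big)^2\Big)\le2c_1\kappa\,\mathcal E(\lambda).\tag{11}$$

*Boundedness.* By Hoeffding's inequality, $-P_N[Gu]\ge(s/2)\mathbf 1$ except with probability $Ke^{-Ns^2/(8g^2)}$. This probability is at most $\delta/2$ when $c$ is large. On that event, $D_{\zeta,N}(\lambda)\ge(s/2)\|\lambda\|_1-F$ and $D_{\zeta,N}(\mathbf 0)=0$. So minimizers exist and lie in $\mathcal T$.

*Gradients.* Each coordinate of $G(x)h_\lambda(x)$ is bounded by $g$. By the Hessian bound in Appendix A.1, it is also Lipschitz in $\lambda\in\mathcal T$, with a constant $c_2$ independent of $x$. Fact (F2) with $w_i(\lambda)=c_2\lambda$ bounds its Rademacher average by $c_2\Lambda\sqrt{2K/N}$. Apply (F1) to each coordinate and each sign, and add the gradient of the regularizer. With probability at least $1-\delta/2$,
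$$\Gamma:=\sup_{\mathcal T}\|\nabla D-\nabla D_{\zeta,N}\|_2\le c_3\big(\sqrt{\iota/N}+\zeta\big).$$

*Conclusion.* Let $\bar\lambda$ be the point of $\mathcal T^\star$ nearest to $\lambda=\lambda_{\zeta,N}$. Since $D_{\zeta,N}(\lambda)\le D_{\zeta,N}(\bar\lambda)$, inequality (11) gives
$$\mathcal E(\lambda)\le(D-D_{\zeta,N})(\lambda)-(D-D_{\zeta,N})(\bar\lambda)\le\Gamma\|\lambda-\bar\lambda\|_2\le\Gamma\sqrt{2c_1\kappa\,\mathcal E(\lambda)}.$$
Thus $\mathcal E(\lambda)\le2c_1\kappa\Gamma^2$. ∎

### A.3 Proof of Theorem 2: the distribution-free rate

The map $v\mapsto\Phi_x(v)-u(x)^Tv$ has gradient $q-u(x)$, a difference of probability vectors. This gradient is orthogonal to $\mathbf 1$, has $\ell_2$-norm at most $\sqrt2$, and has $\ell_1$-norm at most $2$. Hence, on $\mathcal T$,
$$|\ell_\lambda-\ell_{\lambda'}|\le\min\big\{2B,\ \sqrt2\,\|\Pi(v_\lambda-v_{\lambda'})\|_2\big\}.\tag{12}$$
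Combining this with (6) gives the key variance bound
$$P(\ell_\lambda-\ell_{\lambda^\star})^2\le2\|\lambda-\lambda^\star\|_\Sigma^2\le\frac4\mu\,\mathcal E(\lambda).\tag{13}$$

Put $Z(\lambda)=(P-P_N)(\ell_\lambda-\ell_{\lambda^\star})$. Since $D(\lambda)=P\ell_\lambda+m^T\lambda$, the function
$$\mathcal E_N(\lambda):=\mathcal E(\lambda)-Z(\lambda)=P_N(\ell_\lambda-\ell_{\lambda^\star})+m^T(\lambda-\lambda^\star)$$
is convex and vanishes at $\lambda^\star$. Every $\widehat\lambda$ in the statement satisfies
$$\mathcal E_N(\widehat\lambda)\le\varepsilon':=\varepsilon+2\Lambda\eta.\tag{14}$$

Let $\xi=-N^{-1}\sum_iG(X_i)\Pi\,(\epsilon_{i1},\dots,\epsilon_{iC})^T$. By (12) and (F2), for every fixed $\mathcal T'\subset\mathcal T$,
$$\mathbb E\sup_{\mathcal T'}\frac1N\sum_i\epsilon_i(\ell_\lambda-\ell_{\lambda^\star})(X_i)\le2\,\mathbb E\sup_{\mathcal T'}\xi^T(\lambda-\lambda^\star).\tag{15}$$
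The numbers $\rho_1,\rho_2,\rho_3$ are deterministic, so it suffices to treat each separately. None of the events below depends on $\widehat m$.

**The bound $\rho_1$.** Let $\rho=544\rho_1+2\varepsilon'$ and $\mathcal T'=\{\lambda\in\mathcal T:\mathcal E(\lambda)\le\rho\}$. Because $\mathbb E\xi\xi^T=\Sigma/N$, the vector $\xi$ lies in the range of $\Sigma$ almost surely, and $\mathbb E\,\xi^T\Sigma^\dagger\xi=d/N$. By Cauchy–Schwarz and (6), the right side of (15) is at most $2\sqrt{2\rho d/(\mu N)}$.

Apply (F1) with $R=4B$ and $V=4\rho/\mu$. With probability at least $1-\delta$,
$$\sup_{\mathcal T'}Z\le\sqrt{\frac\rho{\mu N}}\big(\sqrt{128d}+\sqrt{8\iota}\big)+\frac{16B\iota}{3N}\le\frac\rho4+\frac{136(d+\iota)}{\mu N}+\frac{16B\iota}{3N}\le\frac\rho2.$$

Suppose that $\mathcal E(\widehat\lambda)>\rho$ on this event. Then some $\lambda_t=\lambda^\star+t(\widehat\lambda-\lambda^\star)$ with $0<t<1$ has $\mathcal E(\lambda_t)=\rho$. By convexity and (14),
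$$\rho/2\le\mathcal E_N(\lambda_t)\le t\,\mathcal E_N(\widehat\lambda)\le\varepsilon'<\rho/2,$$
a contradiction. Hence $\mathcal E(\widehat\lambda)\le\rho$.

**The bound $\rho_2$.** Write $\psi=\psi_N(K)$. If $K^2\le N$, then $d/N\le\psi/\sqrt{\log2}$, and the previous bound suffices. If $\psi>1$, the bound $\mathcal E\le B$ suffices.

Otherwise, let $n=\lceil1/\psi\rceil\le2/\psi$, and let $\mathcal T_n$ be the set of averages of $n$ vertices of $\mathcal T$, with repetition allowed. Since $K/n\le K\psi\le K^2/N$ and $K^2>N$,
$$\log|\mathcal T_n|=\log\binom{K+n}n\le n\big(1+\log(1+K^2/N)\big)\le5N\psi.$$
Set $y=5N\psi+\iota$. Bernstein's inequality, (12), (13) and a union bound show that, with probability at least $1-\delta$, all $\lambda\in\mathcal T_n$ satisfy
$$Z(\lambda)\le\sqrt{\frac{8\mathcal E(\lambda)y}{\mu N}}+\frac{8By}{3N}\le\frac{\mathcal E(\lambda)}2+\frac{4\kappa y}N.$$
On this event, $\mathcal E\le2\mathcal E_N+8\kappa y/N$ throughout $\mathcal T_n$.

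Now fix the sample. Let $\bar\lambda\in\mathcal T_n$ be the average of $n$ independent random vertices of $\mathcal T$, each with mean $\widehat\lambda$, and write $\mathbb E'$ for the expectation over these vertices. At a vertex, $\|\Pi v_\lambda(x)\|_2^2\le CB^2/4$. The linear term in the expansion around $\widehat\lambda$ has mean zero, so the upper bound in (8) gives
$$\mathbb E'\mathcal E_N(\bar\lambda)\le\mathcal E_N(\widehat\lambda)+\frac{LCB^2}{8n}.$$
By Jensen's inequality and (14),
$$\mathcal E(\widehat\lambda)\le\mathbb E'\mathcal E(\bar\lambda)\le2\varepsilon'+\frac{LCB^2}4\psi+40\kappa\psi+\frac{8\kappa\iota}N\le2\varepsilon'+40\rho_2.$$

**The bound $\rho_3$.** We may assume $\iota\le N$, since $\mathcal E\le B$. Given the sample, each coordinate of $\xi$ is centered and sub-Gaussian with variance proxy $Cg^2/N$. For $\mathcal T'=\mathcal T$, the right side of (15) is therefore at most
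$$2\Lambda\,\mathbb E\|\xi\|_\infty\le B\sqrt{2C\log(2K)/N}.$$
Fact (F1) with $R=4B$ and $V=4B^2$ now gives $\sup_{\mathcal T}Z\le c_0\rho_3$ with probability at least $1-\delta$. Finally, $\mathcal E(\widehat\lambda)\le\varepsilon'+\sup_{\mathcal T}Z$. ∎

### A.4 Proof of Theorem 3: convergence of Algorithm 1

We have $\nabla_t=\nabla\widehat D(\lambda^{(t)})$. Averaging (8) over the sample shows that $\widehat D$ is $\mu$-strongly convex and $L$-smooth on $\mathcal T$ in the seminorm $\|\cdot\|_{\widehat\Sigma}$.

Let $\lambda^\circ$ minimize $\widehat D$ over $\mathcal T$. Put $z=\lambda^\circ-\lambda^{(t)}$ and $\theta=\mu/L$. Comparing the update with the feasible point $\lambda^{(t)}+\theta z$ gives
$$\widehat D(\lambda^{(t+1)})-\widehat D(\lambda^{(t)})\le\theta\Big(\nabla_t^Tz+\frac\mu2\|z\|_{\widehat\Sigma}^2\Big)\le\theta\big(\widehat D(\lambda^\circ)-\widehat D(\lambda^{(t)})\big).$$
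The initial gap is at most $F$, because $\widehat D(\mathbf 0)=0$, $\ell_\lambda\ge-F$ and $\widehat m\ge\mathbf 0$. ∎

### A.5 Proof of Theorem 4: minimax rates

**Upper bounds.** Use Theorem 2, Lemma 1 and $\mathcal E\le B$. When $\eta>\sqrt{\log(K/\delta)/N}$, replace $\widehat m$ by the positive part of $-P_N[Gu]$ and apply Theorem 2 at level $\delta/2$. By Hoeffding's inequality, this vector is within $g\sqrt{2\log(4K/\delta)/N}$ of $m$ with probability at least $1-\delta/2$. For part (ii), use $\rho_1$ with $d\le2AC$ and $B=12CF/\alpha$.

The lower-bound instances below have finite input spaces. They can be embedded in $\mathbb R$ and interpolated smoothly, so they also satisfy the regularity conditions of [1].

#### A.5.1 Instances with explicit projections

For $r\in(-1,1)$, put
$$\langle r\rangle=\Big(\frac{1+r}2,\frac{1-r}{2(C-1)},\dots,\frac{1-r}{2(C-1)}\Big),\qquad\bar e=(1,-1,\dots,-1),$$
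so that $\bar e^T\langle r\rangle=r$. Equation (3) gives two facts.

- The tilt of $\langle0\rangle$ by $t\bar e$ is $\langle r(t)\rangle$, where $f'(1+r(t))-f'(1-r(t))=2t$. The function $r:\mathbb R\to(-1,1)$ is an odd $\mathcal C^1$ bijection with $r'>0$.
- For $\sigma=\pm1$, the tilt of $\langle\sigma/2\rangle$ by $-\sigma t_0\bar e$ is $\langle\sigma/4\rangle$, where $t_0=\frac12\big(f'(3/2)-f'(5/6)\big)>0$.

Let $M=t_0/(16\alpha)$. Choose $\alpha_0\le1/16$ so that $r(M/4)\ge1/2$ whenever $\alpha\le\alpha_0$.

*Inputs and groups.* Fix $J\ge1$. The input is $X=(\sigma,z)$, where $\sigma$ is a uniform sign independent of $z\in\{\pm1\}^J\cup\{\bullet,\circ\}$. The base classifier and the functions $b_0,\dots,b_J$ are as follows.

| $z$ | $p(\sigma,z)$ | $b_0(z)$ | $b_j(z)$ for $j\ge1$ |
|---|---|---|---|
| in $\{\pm1\}^J$ | $\langle0\rangle$ | $1/2$ | $(1+z_j)/2$ |
| $\bullet$ | $\langle\sigma/2\rangle$ | $16\alpha$ | $16\alpha$ |
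| $\circ$ | $\langle0\rangle$ | $0$ | $0$ |

There are $A=2(J+1)$ groups $(j,\pm)$, with $P_{S|X}(j,\pm)=(1\pm\sigma b_j(z))/A$. They are equiprobable under every law of $z$. The rows (2) are thus $(\pm\sigma b_j-\alpha)e_c$, each appearing twice. In particular, $p$, $G$ and $m$ reveal nothing about the law of $z$.

For each $j$, adding the row with sign $+$ for class $1$ to the rows with sign $-$ for the other classes gives
$$H_j=\sigma b_j\bar e-\alpha\mathbf 1.$$

*Distributions.* Let $\nu=r'(M/2)$. Choose $W\in(0,M/2]$ so that $\nu/2\le r'\le2\nu$ on $[(M-W)/2,(M+W)/2]$. For $\theta\in\mathbb R_+^J$ with $\|\theta\|_1\le W$, and for $z$ in the cube, define
$$r_\theta(z)=r\Big(\frac{M+\theta^Tz}2\Big)\in[\tfrac12,1),\qquad P_\theta(z)=\frac{2\alpha\,2^{-J}}{r_\theta(z)}.$$
Set $P_\theta(\bullet)=1/2$ and give the remaining mass to $\circ$. The cube has mass at most $4\alpha$, so $P_\theta(\circ)\ge1/4$.

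*The projection.* Put multiplier $\theta_j$ on each row making up $H_j$, where $\theta_0:=M-\|\theta\|_1$. The tilting vector is
$$v=-\sigma\Big(\sum_{j=0}^J\theta_jb_j\Big)\bar e+\alpha M\mathbf 1.$$
The sum equals $(M+\theta^Tz)/2$ on the cube, $t_0$ at $\bullet$, and $0$ at $\circ$. The tilt is therefore $h^\theta=\langle\sigma R_\theta(z)\rangle$, where $R_\theta=-r_\theta$ on the cube, $R_\theta(\bullet)=1/4$ and $R_\theta(\circ)=0$.

The factor $r_\theta$ cancels against the mass function, so for every $j$,
$$P_\theta[b_jR_\theta]=\tfrac12\cdot16\alpha\cdot\tfrac14-2\alpha\cdot\tfrac12=\alpha.$$
Consequently, the row $(\pm\sigma b_j-\alpha)e_c$ has constraint value $(\pm\alpha-\alpha)/2$ if $c=1$, and $(\mp\alpha-\alpha)/(2(C-1))$ otherwise. All constraints hold, and those making up the $H_j$ are tight. By (5), $h^\theta$ is the projection under $P_\theta$.

The same calculation shows that $h^\theta$ is the projection when $G$ consists only of the $J+1$ rows $H_j$. This supplies instances for every $K=J+1\ge2$. Both versions satisfy Assumption 1 with the parameters of Section 5.

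#### A.5.2 Lower bounds with known slack

Let $Q$ be the uniform law on the cube. For functions on the cube, put $\mathsf d(\varphi,\varphi')^2=\alpha\,Q(\varphi-\varphi')^2$. Rescale by $\vartheta=\sqrt\alpha\,\nu\theta$, so that the parameter set becomes $\{\vartheta\ge\mathbf 0:\|\vartheta\|_1\le w\}$ with $w=\sqrt\alpha\,\nu W$. The number $w$ depends only on $f$ and $\alpha$. By the mean value theorem,
$$\tfrac14\|\vartheta-\vartheta'\|_2\le\mathsf d(r_\theta,r_{\theta'})\le\|\vartheta-\vartheta'\|_2.\tag{16}$$

Write $\mathsf d=\mathsf d(r_\theta,r_{\theta'})$. The cube contributes
$$2\alpha\,Q\Big[\frac{(r_\theta-r_{\theta'})^2}{r_\theta^2\,r_{\theta'}}\Big]\le16\,\mathsf d^2$$
to $\chi^2(P_\theta\|P_{\theta'})$. The masses at $\circ$ differ by at most $8\sqrt\alpha\,\mathsf d$, so that point contributes at most $256\alpha\,\mathsf d^2\le16\,\mathsf d^2$. Hence
$$\mathrm{KL}(P_\theta\|P_{\theta'})\le32\|\vartheta-\vartheta'\|_2^2.\tag{17}$$

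We apply (F4) in two ways. Here $\gtrsim$ hides absolute constants, and each conclusion holds for every estimator $\widehat r$, with probability greater than $\delta$, under some $P_\theta$.

*Two points.* Take $\vartheta\in\{\mathbf 0,\tau e_1\}$ with $\tau^2=\min\{w^2,\log(1/\delta)/(128N)\}$. By (16) and (17),
$$\mathsf d(\widehat r,r_\theta)^2\gtrsim\min\{w^2,\ \log(1/\delta)/N\}.\tag{18}$$

*Sparse vectors.* Let $J\ge400$ and $1\le n\le J/4$. Take $\vartheta\in\tau\Omega$, with $\Omega$ from (F5) and $\tau^2=\min\{w^2/n^2,\log(J/n)/(1200N)\}$. Then $|\Omega|\ge J^{0.233}\ge4$, and $N\cdot\mathrm{KL}\le64Nn\tau^2\le\frac14\log|\Omega|$. The squared separation is at least $n\tau^2/32$. Hence
$$\mathsf d(\widehat r,r_\theta)^2\gtrsim\min\{w^2/n,\ n\log(J/n)/N\}.\tag{19}$$

We now choose $n$.

- If $J\le4\sqrt N$, take $n=\lfloor J/4\rfloor$. Then both $1/n$ and $n\log(J/n)/N$ are at least $J/(8N)\ge\psi_N(J)/8$.
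- If $J>4\sqrt N$, let $l=\log(J/\sqrt N)>1$ and $n=\max\{1,\lfloor\sqrt{N/l}\rfloor\}\le\sqrt N$. Then $1/n\ge\min\{1,\sqrt{l/N}\}$ and $n\log(J/n)/N\ge\frac12\sqrt{l/N}$, while $\psi_N(J)\le\sqrt{3l/N}$.

For $J<400$ we have $\psi_N(J)\le400/N$, so (18) suffices. Using the better of the two constructions, we obtain in all cases
$$\mathsf d(\widehat r,r_\theta)^2\gtrsim\min\{1,w^2\}\,\min\{1,\ \psi_N(J)+\log(1/\delta)/N\}.\tag{20}$$
If $N\ge(J^2+\log(1/\delta))/w^2$, then (18), together with (19) for $n=\lfloor J/4\rfloor$ when $J\ge400$, gives a bound free of $w$:
$$\mathsf d(\widehat r,r_\theta)^2\gtrsim\frac{J+\log(1/\delta)}N.\tag{21}$$

*Part (i) for $\eta=0$.* Given a classifier $\widehat h$, let $\widehat r(z)=1-2\widehat h_1(+1,z)$. Each input $(+1,z)$ with $z$ in the cube has mass at least $\alpha2^{-J}$. Thus $\mathcal L(\widehat h)\ge\frac14\mathsf d(\widehat r,r_\theta)^2$. In both versions of the instance $K\le8CJ$, so $\psi_N(K)\le8C\psi_N(J)$. Now (20) proves the lower bound for $\mathcal L$, and Lemma 1 transfers it to $\mathcal E$.

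*Part (ii).* Let $y_0=1-r(M/4)$ and $I=\inf_{(0,y_0]}f''$. Then $0<1-r_\theta\le y_0$. Given $\widehat\lambda$, define $\widehat r$ by
$$1-\widehat r(z)=\min\{2h_{\widehat\lambda,1}(+1,z),\ y_0\}.$$
The function $\mathrm{br}_f(t',t)$ increases in $t$ for $t\ge t'$, so this truncation can only decrease it. Keeping only class $1$ and the inputs $(+1,z)$ in (9) and (10), we find
$$\mathcal E(\widehat\lambda)\ge\frac\alpha2\,Q\big[\mathrm{br}_f(1-r_\theta,1-\widehat r)\big]\ge\frac I4\,\mathsf d(\widehat r,r_\theta)^2.$$

For KL, $r=\tanh$, so $I=1/y_0\ge e^{M/2}/2$. For CE, $\frac1{1-r(t)}-\frac1{1+r(t)}=2t$, so $I=y_0^{-2}\ge M^2/4$. Since $M=t_0/(16\alpha)$ and $A/4\le J\le A$, inequality (21) proves part (ii) with $N_0=w^{-2}$.

#### A.5.3 The lower bound with uncertain slack

It remains to obtain the term involving $\eta>0$ in part (i). Constants in this subsection depend only on $f$.

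Let $X=(z,y)\in\{\pm1\}^K\times\{0,1\}^K$ and $p\equiv\langle1/2\rangle$. The tilt of $p$ by $-t\bar e$ is $\langle\widetilde r(t)\rangle$, where $\widetilde r$ is $\mathcal C^1$, $\widetilde r{\,}'<0$ and $\widetilde r(t_0)=1/4$. For small $\tau\in(0,1)$, define $a$, $\Delta$ and $\epsilon$ by
$$\widetilde r\big(t_0(1\pm\tau)\big)=a\mp\Delta,\qquad\epsilon=\tau\Delta.$$
For all sufficiently small $\tau$, we have $a\in[1/5,1/3]$, $\Delta=\Theta(\tau)$ and $\epsilon\le1/10$. By continuity, $\epsilon$ takes every sufficiently small positive value.

Let the $k$-th row of $G$ be
$$G_k=(1+\tau z_k)\bar e+(y_k-\tfrac12-a)\mathbf 1.$$
Under $P_j$, for $j\in[K]$, all coordinates are independent and uniform, except that $y_j$ has mean $\frac12+\epsilon$. The multiplier $t_0e_j$ yields the tilt $h^j=\langle a-\Delta z_j\rangle$, and for every $k$,
$$P_j[G_k^Th^j]=(\epsilon-\tau\Delta)\,1_{\{k=j\}}=0.$$
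By (5), $h^j$ is the projection under $P_j$.

The entries of $G$ are bounded by $3$. Since $\bar e^Tu\le0$, the slack satisfies
$$m_k=a-\bar e^Tu-\epsilon\,1_{\{k=j\}}\ge1/10\ge\alpha/C.$$
If $\epsilon\le\eta$, the single vector $\widehat m=(a-\bar e^Tu)\mathbf 1$ is admissible for every $j$.

The pairwise KL-divergences are at most $9\epsilon^2$. Each $P_j$ is at least $\frac45$ times the uniform law. Under the uniform law, the first coordinates of $h^j$ and $h^k$ have squared $L^2$-distance $\Delta^2/2=\Theta(\epsilon)$ for $j\ne k$.

Choose
$$\epsilon=c\min\big\{1,\ \eta,\ \sqrt{\log(K/\delta)/N}\big\}$$
with $c$ small. Apply (F4) to two hypotheses if $K\le1/\delta$, and to all $K$ hypotheses otherwise. Every estimator then has $\mathcal L=\Omega(\epsilon)$ with probability greater than $\delta$ under some $P_j$. Lemma 1 transfers this bound to $\mathcal E$.

The instances of Appendix A.5.2 remain admissible for every $\eta$. Taking the larger of the two lower bounds completes the proof. ∎

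### A.6 Proof of Proposition 1: the regularized estimator is not uniformly fast

Use the notation of Appendix A.5.1 with $C=2$. Let $X=\sigma$ be a uniform sign, and let $p=\langle\sigma/2\rangle$. Define four groups from the constants $b_0=1$ and $b_1=1-\tau$, where
$$\tau=\frac\zeta{32+64/d_0},\qquad d_0=D_f(\langle\alpha\rangle\|\langle1/2\rangle)>0.$$

A positive multiplier on the rows of $H_0$ tilts $p$ to $\langle\alpha\sigma\rangle$. This classifier is feasible and makes those rows tight. It is therefore the projection, and $D^\star=-d_0$. At the projection, each of the eight constraints with $j=1$ has slack at least $\alpha\tau/2$.

Write $\lambda=\lambda_{\zeta,N}$, and let $U$ be its total weight on these eight rows. By (9),
$$\mathcal E(\lambda)\ge\alpha\tau U/2.$$
If $\|\lambda\|_1\le d_0/4$, then $D(\lambda)\ge-2\|\lambda\|_1$ gives $\mathcal E(\lambda)\ge d_0/2$, and we are done. So assume $\|\lambda\|_1>d_0/4$.

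The optimality conditions for $D_{\zeta,N}$ read
$$\zeta\lambda_k=\big(P_N[G_k^T(h_\lambda+\zeta v_\lambda)]\big)_+.$$
Each row with $j=0$ is paired with a row with $j=1$, from which it differs by $\pm\tau$ in one entry. The entries of $h_\lambda+\zeta v_\lambda$ are bounded by $1+2\|\lambda\|_1$. Paired multipliers therefore differ by at most $(\tau/\zeta)(1+2\|\lambda\|_1)$. Summing over the eight pairs,
$$\|\lambda\|_1\le2U+\frac{8\tau}\zeta\Big(\frac4{d_0}+2\Big)\|\lambda\|_1=2U+\frac{\|\lambda\|_1}2.$$
Hence $U\ge d_0/16$, and $\mathcal E(\lambda)\ge\alpha\tau d_0/32$, which is a constant multiple of $\zeta$. ∎
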